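\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Greedy Cannot Overshoot: A Short Proof of the Correlation-Induced Leakage Bound in Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Releasing one attribute under local differential privacy (LDP) also reveals information about the attributes correlated with it. Jayawardana, Ulukus, Ding and Thilakarathna bound this correlation-induced privacy leakage (CPL) with a greedy algorithm, and their main theorem states that the algorithm is optimal. Their proof, like the standard analysis of such algorithms, studies how the objective changes when one element is added. We show that this study is unnecessary. A classical identity exhibits an optimal set. The algorithm must then select that set, because its acceptance threshold is a feasible value and so never exceeds the optimum. The proof takes a few lines and uses no lemma. One further inequality gives the leakage guarantee for every $(\varepsilon,\delta)$-LDP mechanism, with the smallest possible relaxation component.
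\end{abstract}

\section{Introduction}

Local differential privacy (LDP)~\cite{duchi} protects users from an untrusted collector by randomising their data before it is sent. A record usually has several attributes, and these are rarely independent. If $X_k$ and $\hat X$ are correlated, then a perturbed copy $\hat Y$ of $\hat X$ carries information about $X_k$. Jayawardana et al.~\cite{source} call this \textbf{correlation-induced privacy leakage (CPL)}.

Study~\cite{source} bounds CPL from $\varepsilon$, $\delta$ and $P(\hat X|X_k)$ alone. It first reduces the problem to maximising a ratio over subsets of the alphabet of $\hat X$. Its Algorithm~2 then scans the symbols by decreasing likelihood ratio, and accepts a symbol when its likelihood ratio is at least the current value of the objective. The main theorem~\cite[Theorem~IV.6]{source} states that this scan finds the maximum.

However, the proof needs two lemmas on the effect of one update and two arguments by contradiction. Fractional programming offers a shortcut: a classical linearisation shows that some initial segment of the sorted list is optimal~\cite{dinkelbach,rss}. It remains to show that the scan stops in the right place, and the usual argument for this again examines individual updates. This leads to two questions:
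\begin{itemize}
\item \textit{\textbf{Q1.} Can optimality be proved without analysing an update?}
\item \textit{\textbf{Q2.} Can the leakage guarantee be obtained without first reducing mechanisms to subsets?}
\end{itemize}

Both answers are positive. Our \textbf{contributions} are these:
\begin{itemize}
\item We prove the main theorem of~\cite{source} from one identity (Theorem~\ref{thm:main}). The identity is the classical one. The simplification is that the rest of the argument can be replaced by the fact that a feasible value is at most the optimum. Ties, zero probabilities and $\varepsilon=0$ need no separate cases.
\item We deduce the leakage guarantee and its tightness from one inequality, for $\delta=0$ and $\delta>0$ together (Corollary~\ref{cor:cpl}). The resulting relaxation component is at most that of~\cite{source}, and can be strictly smaller.
\end{itemize}
Neither proof relies on a cited result.

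\section{Background}

This section fixes the privacy notions. We follow the setting of~\cite{source}.

\subsection{Local Differential Privacy}

\begin{definition}
Let $\varepsilon\ge0$ and $0\le\delta<1$. A mechanism $Q$ is $(\varepsilon,\delta)$-LDP if
\[
Q(E|a)\le e^\varepsilon Q(E|a')+\delta
\]
for all inputs $a,a'$ and all output events $E$.
\end{definition}

\subsection{Correlation-Induced Privacy Leakage}

Let $X_k$ take $m\ge2$ values, each with positive probability, and let $\hat X$ take values in $\{a_1,\dots,a_t\}$. A mechanism $Q$ produces $\hat Y$ from $\hat X$ alone. The probability that $\hat Y\in E$ given $X_k=x$ is therefore
\begin{equation}\label{eq:mix}
p(E|x)=\sum_{i=1}^t Q(E|a_i)\,p(a_i|x).
\end{equation}

\begin{definition}
The CPL of $X_k$ caused by $\hat X$ is \emph{bounded by} $(l,f)$ if
\begin{equation}\label{eq:cpl}
p(E|x)\le e^{l}p(E|x')+f\qquad\text{for all }E,x,x'.
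\end{equation}
Here $l$ is the leakage component and $f$ is the relaxation component.
\end{definition}

For discrete outputs, the least $l$ for which $(l,0)$ is a bound is $L_{\hat X\to X_k}=\ln\sup_{y,x,x'}p(y|x)/p(y|x')$.

\section{Theoretical Analysis}

Section~\ref{sec:form} recalls the problem and the algorithm. Sections~\ref{sec:opt} and~\ref{sec:cpl} answer \textbf{Q1} and \textbf{Q2}. Section~\ref{sec:compare} lists the steps that have been removed.

\subsection{Formulation of the Problem}\label{sec:form}

Fix two values $x\ne x'$ of $X_k$. Let $G$ and $G'$ be the probability vectors with entries $g_i=p(a_i|x)$ and $g'_i=p(a_i|x')$. For a vector $v$ and a set $T\subseteq[t]$, write $v(T)=\sum_{i\in T}v_i$. Put $\lambda=e^\varepsilon-1\ge0$ and
\[
h(T)=\frac{1+\lambda g(T)}{1+\lambda g'(T)},\qquad H=\max_{T\subseteq[t]}h(T).
\]
These are the quantities $\overline H$ and $\overline H^*$ of~\cite{source}.

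Let $q_i=g_i/g'_i$, with $q_i=\infty$ when $g'_i=0$. An index with $g_i=g'_i=0$ contributes to no sum, so the ratio assigned to it does not affect the output.

Algorithm~\ref{alg} restates Algorithm~2 of~\cite{source}. We record the accepted set $T$, where the original stores the sums $A=g(T)$ and $B=g'(T)$. With those sums stored, the running time is $O(m^2t\log t)$.

\begin{algorithm}[h]
\caption{The greedy CPL bound of~\cite{source}.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $P(\hat X|X_k)$, $\varepsilon$, $\delta$
\ForAll{ordered pairs $x\ne x'$}
  \State $T\gets\emptyset$
  \ForAll{$i\in[t]$, by non-increasing $q_i$}\Comment{\textit{The scan.}}
    \State \textbf{if} $q_i\ge h(T)$ \textbf{then} $T\gets T\cup\{i\}$
  \EndFor
  \State record $(\ln h(T),\ \delta g(T))$
\EndFor
\State \Return a record $(l,\overline f^*)$ with largest first entry
\end{algorithmic}
\end{algorithm}

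\subsection{Optimality of the Algorithm}\label{sec:opt}

The acceptance threshold $h(T)$ never exceeds $H$, so the scan cannot reject an index with $q_i\ge H$. These indices already form an optimal set. This gives Theorem~IV.6 of~\cite{source}, together with a description of the selected set.

\begin{theorem}\label{thm:main}
For all probability vectors $G,G'$, every $\varepsilon\ge0$ and every ordering of equal ratios, the scan ends with the set
\[
S=\{i:q_i\ge H\},
\]
and $h(S)=H$.
\end{theorem}

Appendix~\ref{app:main} gives the proof.

\subsection{Calculating CPL for Any $(\varepsilon,\delta)$-LDP Mechanism}\label{sec:cpl}

For each ordered pair $x\ne x'$, with its own $H$ and $S$, define
\[
D=g(S)-Hg'(S)\ge0.
\]
Let $\eta$ be the largest $D$ over all pairs. By Theorem~\ref{thm:main}, the scans already compute everything needed to find $\eta$.

\begin{corollary}\label{cor:cpl}
Let $(l,\overline f^*)$ be the output of Algorithm~\ref{alg}.
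\begin{enumerate}
\item[(i)] We have $e^l=1+(e^\varepsilon-1)\eta$. If $\varepsilon>0$, then $\delta\eta\le\overline f^*$.
\item[(ii)] Under every $(\varepsilon,\delta)$-LDP mechanism, the CPL is bounded by $(l,\delta\eta)$.
\item[(iii)] For some $(\varepsilon,\delta)$-LDP mechanism, neither component of this bound can be lowered while the other is kept fixed.
\end{enumerate}
In particular, $l$ is the maximum of $L_{\hat X\to X_k}$ over all $(\varepsilon,0)$-LDP mechanisms.
\end{corollary}

Appendix~\ref{app:cpl} gives the proof.

Parts (i) and (ii) yield the guarantee $(l,\overline f^*)$ of~\cite{source} for $\varepsilon>0$. At $\varepsilon=0$, the original pseudocode never assigns $\overline f^*$, and the corollary supplies the optimal value $\delta\eta$.

The inequality in (i) can be strict. Suppose that the two rows of $P(\hat X|X_k)$ are $(\frac34,\frac14)$ and $(\frac14,\frac34)$, and that $e^\varepsilon=3$. Then $e^l=\frac53$ and $\overline f^*=\frac34\delta$, whereas $\delta\eta=\frac13\delta$.

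\subsection{Comparison With Existing Proofs}\label{sec:compare}

\subsubsection{The Original Proof}
Study~\cite{source} determines when an update raises the objective (Lemma~IV.5), and shows that the new value is at most the ratio just accepted (Lemma~J.1). It then rules out better subsets of the selected set, and finally all other better sets. Appendix~\ref{app:main} uses none of these four steps.

To pass from mechanisms to subsets, \cite{source} differentiates a linear-fractional function (Lemma~C.1), moves the transition probabilities to two levels (Proposition~IV.2), and splits into cases on $\delta$. Inequality~\eqref{eq:key} replaces this reduction. Corollary~\ref{cor:cpl} also shows that the relaxation attached to the maximising pair covers every other pair, which is not checked in~\cite{source}.

\subsubsection{The Classical Route}
The shortest earlier argument we know comes from assortment optimisation, where the same kind of ratio is maximised. It has three steps:
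\begin{enumerate}
\item[(a)] Linearisation shows that an initial segment of the sorted list is optimal~\cite[Section~2.1]{rss}.
\item[(b)] The value $h(T\cup\{i\})$ is a weighted average of $h(T)$ and $q_i$ (cf.~\cite{rt}).
\item[(c)] By (b) and induction, the values of the initial segments do not decrease before the first rejection and do not increase from then on (cf.~\cite{cwz}). Hence the scan selects a best segment.
\end{enumerate}
One can instead verify an optimality certificate at the output of the scan, but (b) is then used to show that every accepted ratio is at least the final value.

Our proof keeps (a), proves it in place, and removes (b) and (c). It never uses the fact that the running value is monotone.

\section{Related Work}

We first discuss earlier work on the optimisation problem, and then on the privacy inequality.

\subsection{Fractional Programming}

Subtracting the optimal ratio times the denominator from the numerator is a standard device, associated with Dinkelbach~\cite{dinkelbach}. Maximising a ratio of affine functions over subsets is known as hyperbolic 0--1 programming~\cite{hansen}. Its threshold solutions appear as revenue-ordered assortments under the multinomial logit model~\cite{tvr,rss,rt}. The sorted scan itself appears as the prey algorithm of foraging theory~\cite{sk}. The first paragraph of Appendix~\ref{app:main} belongs to this literature. We have not seen the proof finished as in the second paragraph, although so elementary an observation may have been made before.

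\subsection{(L)DP for Correlated Data}

Cao et al.~\cite{cao} met the same programme, with $\delta=0$, while studying temporal correlations in the central model. They used Dinkelbach's theorem to obtain the threshold condition for optimality, and solved the programme with a different algorithm. The authors of~\cite{source} later built on their algorithm to estimate CPL from a three-parameter summary of the distribution~\cite{triad}.

\subsection{Contraction Under LDP}

The number $D$ equals the hockey-stick divergence $\sum_i\max\{g_i-Hg'_i,0\}$. Once $H-1=\lambda D$ is known, inequality~\eqref{eq:key} is a special case of a contraction theorem of Nuradha, George and Hirche~\cite[Theorem~1]{ngh}, which builds on Balle et al.~\cite{balle}. We therefore claim no novelty for that inequality, and only give a direct derivation. The extremal mechanism in Appendix~\ref{app:cpl} is a binary mechanism in the style of Kairouz, Oh and Viswanath~\cite{kov}, with the flipping probability used in~\cite[Remark~2]{ngh}.

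\section{Conclusion}

The greedy CPL algorithm is optimal for two reasons: the indices with $q_i\ge H$ form an optimal set, and a threshold that never exceeds $H$ cannot reject them. The identity behind the first fact also gives the tight leakage guarantee for $(\varepsilon,\delta)$-LDP mechanisms.

\subsection{Limitations and Future Work}

Like the theorem of~\cite{source}, our results concern one neighbouring attribute with a known conditional distribution. They do not justify adding pairwise leakages as in~\cite[Eq.~(6)]{source}. That step needs a further hypothesis, such as conditional independence of the neighbours given $X_k$.

For example, let $X_1,X_2$ be independent fair bits, let $X_3=X_1\oplus X_2$, and perturb each bit independently by randomised response with budget $\varepsilon>0$. Both pairwise leakages about $X_3$ are zero, yet the first two outputs together leak $\ln\cosh\varepsilon>0$. Corollary~\ref{cor:cpl} remains valid if all neighbours are treated as one attribute with their combined budget, but the alphabet then grows exponentially. Efficient bounds for this case are a natural next question.

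\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $w_i=g_i-Hg'_i$, so that $S=\{i:w_i\ge0\}$. For every $T\subseteq[t]$,
\begin{equation}\label{eq:id}
1-H+\lambda w(T)=\bigl(h(T)-H\bigr)\bigl(1+\lambda g'(T)\bigr).
\end{equation}
The left side is maximised at $T=S$. The right side has maximum $0$, by the definition of $H$. Hence both sides vanish at $S$, and $h(S)=H$.

The scan meets the indices of $S$ first, and accepts each of them because $q_i\ge H\ge h(T)$. It then holds $T=S$, and rejects each remaining index because $q_i<H=h(S)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:cpl}}\label{app:cpl}

\begin{proof}
(i) For each pair, $D=w(S)$, so \eqref{eq:id} at $T=S$ reads
\[
H=1+\lambda D.
\]
By Theorem~\ref{thm:main}, $e^l$ is the largest $H$, which is $1+\lambda\eta$. If $\lambda>0$, every pair with $H=e^l$ has $\eta=D\le g(S)$. Thus $\delta\eta\le\overline f^*$.

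(ii) Since $l,\eta\ge0$, only pairs $x\ne x'$ need checking. Fix such a pair and an event $E$. Put $c_i=Q(E|a_i)$ and $c=\min_i c_i$. LDP gives $0\le c_i-c\le\lambda c+\delta$. Use \eqref{eq:mix} and $\sum_iw_i=1-H=-\lambda D$, and then discard the terms with $w_i<0$:
\begin{equation}\label{eq:key}
\begin{split}
p(E|x)-Hp(E|x')&=\sum_i(c_i-c)w_i-c\lambda D\\
&\le(\lambda c+\delta)D-c\lambda D=\delta D.
\end{split}
\end{equation}
As $H\le e^l$ and $D\le\eta$, this gives \eqref{eq:cpl} with $f=\delta\eta$.

(iii) Take a pair with $D=\eta$, so that $H=e^l$. The first line of \eqref{eq:key} holds for any real $c$. Choose $c=(1-\delta)/(e^\varepsilon+1)\in(0,\frac12]$, for which $1-c=e^\varepsilon c+\delta$. On input $a_i$, let $Q$ report the indicator of $i\in S$, flipped with probability $c$. Each output has probability $c$ or $e^\varepsilon c+\delta$, so $Q$ is $(\varepsilon,\delta)$-LDP.

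For $E=\{1\}$, the difference $c_i-c$ equals $\lambda c+\delta$ on $S$ and $0$ elsewhere. Hence \eqref{eq:key} is an equality:
\[
p(E|x)=e^lp(E|x')+\delta\eta.
\]
Since $p(E|x')\ge c>0$, lowering either component violates \eqref{eq:cpl}.
\end{proof}

\end{document}
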